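# Anytime Last Iterates of Dual Averaging: Faces, Not Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected subgradient descent with a horizon-free schedule has an optimal $O(n^{-1/2})$ last iterate in every fixed dimension. We show that for deterministic Euclidean dual averaging, its lazily projected counterpart, the answer depends on the shape of the domain. On a semialgebraic convex body in $\mathbb R^d$, some nonincreasing schedule attains worst-case error $O(n^{-1/2})$ for Lipschitz convex objectives if and only if $d\le2$ or the body is a polytope. On the Euclidean ball in any fixed dimension $d\ge3$, the schedule $t^{-1/2}$ has worst-case error of order $\log n/(\sqrt n\log\log n)$. The best nonincreasing schedule has order $\sqrt{\log n/(n\log\log n)}$. On a cylinder in $\mathbb R^3$, the corresponding rates are $\log n/\sqrt n$ and $\sqrt{\log n/n}$. On polytopes, a pathwise conversion theorem bounds the terminal loss by a count of visited faces. This count cannot be replaced by a polynomial in $d$: the best anytime constant on the cube is $2^{d/2}$ up to polynomial factors. The lower bounds for arbitrary nonincreasing schedules hold on a set of horizons of density one.

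## 1 Introduction

There are two standard ways to impose a constraint on the subgradient method. Projected subgradient descent projects after every step. Dual averaging accumulates the subgradients and projects their scaled sum (Zinkevich, 2003; Nesterov, 2009):

$$x_t=\Pi_{\mathcal X}\Big(x_1-\eta_t\sum_{k<t}g_k\Big).\tag{1}$$

With $\eta_t\asymp t^{-1/2}$ on a bounded domain, the averages of both methods converge at the optimal rate $n^{-1/2}$.

The last iterate of the first method is now well understood. The standard schedule loses a factor $\log n$ in high dimension (Shamir and Zhang, 2013; Harvey et al., 2019). The best horizon-free schedule loses $\sqrt{\log n}$ (Kornowski and Shamir, 2026). Koren and Segal (2020) asked whether a loss survives in fixed dimension. For exact subgradients it does not. Beretta et al. (2026a) proved this for constant steps, and Dewasurendra (2026) proved it for anytime schedules, with a constant linear in $d$.

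These results suggest that, without noise, averaging is needed only in high dimension. We show that this fails for dual averaging, already on the ball in $\mathbb R^3$. We also identify the semialgebraic domains on which it remains true.

**Contributions.** Errors below are worst-case over starting points, one-Lipschitz convex objectives, and subgradient selections. Schedules are nonincreasing and fixed in advance. Put $\mathcal L_n=\log n/\log\log n$. Our main result, Theorem 7, states that for a semialgebraic convex body $\mathcal X\subset\mathbb R^d$,

$$\text{some schedule gives error }O(n^{-1/2})\quad\Longleftrightarrow\quad d\le2\ \text{ or }\ \mathcal X\text{ is a polytope}.$$

It rests on quantitative bounds that do not need semialgebraicity.

- On a polytope with diameter $D$ and $\Phi$ nonempty faces, one schedule gives $O(D\sqrt{d\Phi/n})$. Every planar convex body admits $O_{\mathcal X}(n^{-1/2})$.
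- If $d\ge3$ and the boundary has a $C^2$ patch that is not flat, every schedule has error $\Omega_{\mathcal X}(\sqrt{\mathcal L_n/n})$ on a set of horizons of density one. This order is attained on the ball. On a cylinder in $\mathbb R^3$, the optimal order is $\sqrt{\log n/n}$.
- On $[-1,1]^d$ with $d\ge14$, the best asymptotic constant in front of $n^{-1/2}$ is between $\Omega(2^{d/2}/d)$ and $O(d\,2^{d/2})$. Projected subgradient descent achieves $O(d)$ there.

The difference comes from the normal component of the accumulated subgradient, which dual averaging remembers. The iterate can therefore stay on the boundary while subgradients push it inward. On a curved boundary, such subgradients allow the objective to be much lower at earlier iterates. A single oscillating coordinate can then raise the objective repeatedly.

## 2 Setting

Let $\mathcal X\subset\mathbb R^d$ be a convex body, meaning a compact convex set with nonempty interior, and let $D$ be its diameter. The objective $f$ is convex and one-Lipschitz on $\mathbb R^d$, with minimum $f^*$ on $\mathcal X$. Other Lipschitz constants follow by scaling.

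A *schedule* is a positive nonincreasing sequence $(\eta_t)$. It is *concave* if $1/\eta_t$ is concave in $t$, as for $\eta_t=\alpha/\sqrt t$. Let $\mathcal E_n$ be the supremum of $f(x_n)-f^*$ over all $f$, all $x_1\in\mathcal X$, and all selections $g_t\in\partial f(x_t)$ in (1).

Write $\theta_t=x_1-\eta_t\sum_{k<t}g_k$, so that $x_t=\Pi_{\mathcal X}(\theta_t)$. Put $\psi(x)=\frac12\|x-x_1\|^2$ and $\gamma_t=1/\eta_{t+1}-1/\eta_t$. For $z\in\mathcal X$, define

$$B_t(z):=\psi(z)-\psi(x_t)-\langle\theta_t-x_1,z-x_t\rangle=\tfrac12\|z-x_t\|^2+\langle\theta_t-x_t,x_t-z\rangle.\tag{2}$$

The last term is nonnegative because $\theta_t-x_t$ is an outward normal at $x_t$. Direct expansion gives

$$B_t(z)-B_{t+1}(z)-B_t(x_{t+1})=\langle\theta_{t+1}-\theta_t,z-x_{t+1}\rangle.$$

Substitute $\theta_{t+1}-\theta_t=-\eta_tg_t-\eta_t\gamma_t(\theta_{t+1}-x_1)$ and use $B_{t+1}(z)\ge0$. This yields

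$$B_t(z)-B_{t+1}(z)\ge B_t(x_{t+1})+\eta_t\langle g_t,x_{t+1}-z\rangle+\eta_t\gamma_t\{\psi(x_{t+1})-\psi(z)\}.\tag{3}$$

## 3 A Face-Adaptive Conversion

Fix a concave schedule and a suffix $s\le t\le n$. Define

$$F_t=f(x_t)+\gamma_t\psi(x_t),\qquad m_t=\min_{t\le k\le n}F_k,\qquad H=F_n-m_s,$$

and put $\rho=2\eta_s$ and $V_t=\sum_{k=t}^{n-1}\eta_k$. Since $\gamma_t$ is nonincreasing,

$$f(x_n)-\min_{s\le t\le n}f(x_t)\le H+\gamma_sD^2/2.\tag{4}$$

Convexity and the Lipschitz bound give $\langle g_t,x_{t+1}-z\rangle\ge f(x_{t+1})-f(z)-2\|x_{t+1}-x_t\|$. Suppose $B_t(x_{t+1})\ge\frac r2\|x_{t+1}-x_t\|^2$. Then (3) implies

$$B_t(x_k)-B_{t+1}(x_k)\ge\eta_t(F_{t+1}-F_k-\rho/r),\qquad s\le k\le t<n.\tag{5}$$

The value $r=1$ is always allowed. Taking $k=t$ shows $F_{t+1}\le F_t+\rho$. We mostly use the weaker form

$$B_t(x_k)-B_{t+1}(x_k)\ge\eta_t(m_{t+1}-F_k-\rho).\tag{6}$$

For $b\ge0$, call a time $t$ *$b$-low* if $F_t\le m_t+b$. A *ladder* is a sequence of $b$-low times $t_1<\dots<t_M<n$ with $F_{t_{j+1}}-F_{t_j}\ge5(b+\rho)$. Its *rungs* are the points $p_j=x_{t_j}$. Put $N_j=(b+\rho)V_{t_j}$.

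**Lemma 1 (Ladders).** *Inequality (6) implies that every ladder satisfies*

$$B_{t_l}(p_j)\le N_j\quad(j<l),\qquad N_{j+1}\le N_j/5,\qquad B_{t_j}(p_i)-B_{t_l}(p_i)>3N_j\quad(i<j<l).\tag{7}$$

*It also implies that there is a ladder with $b=0$ and $\lceil H/(6\rho)\rceil$ rungs.*

*Proof.* Summing (6) with $k=t_j$ from $t_j$ to $t_l-1$ gives $B_{t_l}(p_j)\le N_j-N_l$. Summing it from $t_{j+1}$ to $n-1$ gives $B_{t_{j+1}}(p_j)\ge4N_{j+1}$. Together these prove the first two claims. Summing with $k=t_i$ from $t_j$ to $t_l-1$ gives a decrease of at least $4(N_j-N_l)>3N_j$.

For $c\in[m_s,F_n)$, let $t$ be the last time with $F_t\le c$. This time is $0$-low and precedes $n$. By (6) with $k=t$, we have $F_t\ge m_{t+1}-\rho>c-\rho$. The levels $c=m_s+6j\rho$ give the required ladder. □

**Theorem 2 (Suffix-to-last conversion).** *For every convex body and concave schedule, a ladder has at most $\dim G+2$ rungs in the relative interior of any face $G$. Consequently,*

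$$H\le12\eta_s\min\Big\{\sum_G(\dim G+2),\ 1+\log_5\frac{V_s}{\eta_{n-1}}\Big\},\tag{8}$$

*where $G$ ranges over the faces, including $\mathcal X$ itself, whose relative interiors meet the suffix.*

*Proof.* Keep only the rungs in the relative interior of $G$, and let $p_l$ be the last one. A normal at such a point is orthogonal to $G$, so the last term of (2) vanishes between these rungs. With $v_j=p_j-p_l$, (7) becomes

$$\tfrac12\|v_j\|^2\le N_j,\qquad\tfrac12\|v_j\|^2-\langle v_i,v_j\rangle>3N_j\quad(i<j<l).$$

Thus the $v_j$ with $j<l$ have pairwise negative inner products. A space of dimension $k$ contains at most $k+1$ such vectors. This proves the first claim, and Lemma 1 then gives the first bound in (8). The second follows from $5^{M-1}\le N_1/N_M\le V_s/\eta_{n-1}$. □

## 4 Anytime Upper Bounds

From now on, upper bounds use $n\ge16$ and $s=\lceil n/2\rceil$. Write $\bar\eta_n=n^{-1}\sum_{t\le n}\eta_t$. Concavity gives

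$$\gamma_s\le\frac1{(s-1)\eta_s},\qquad\eta_s\le3\eta_n,\qquad V_s/\eta_{n-1}\le3n.$$

The standard regret bound for (1) is $\sum_{t\le n}\{f(x_t)-f^*\}\le D^2/(2\eta_n)+n\bar\eta_n/2$ (Nesterov, 2009). The best suffix point has gap at most $2/n$ times this quantity. By (4),

$$f(x_n)-f^*\le\frac{3D^2}{n\eta_n}+\bar\eta_n+H.\tag{9}$$

**Corollary 3 (General bodies and polytopes).** *For a concave schedule and a universal constant $C$,*

$$\mathcal E_n\le C\Big\{\frac{D^2}{n\eta_n}+\Lambda\bar\eta_n\Big\}.\tag{10}$$

*One may take $\Lambda=\log n$ for every convex body, and $\Lambda=d\Phi$ for a polytope with $\Phi$ nonempty faces. For $[-1,1]^d$ and $\eta_t=\alpha/\sqrt t$ with $\alpha\le1$, one may take $\Lambda=d2^d$.*

*Proof.* The first two cases follow from (8) and (9). For the cube, (7) with $b=0$ gives $\|p_j-p_l\|^2\le2\rho V_s<4\alpha^2\le4$. No two rungs lie on opposite facets, so the rungs meet the relative interiors of at most $2^d$ faces. □

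On a polytope, $\eta_t=D/\sqrt{d\Phi t}$ therefore gives $O(D\sqrt{d\Phi/n})$. On the cube, $\alpha=2^{-d/2}$ gives $O(d2^{d/2}/\sqrt n)$.

A curved body has infinitely many faces. Two further arguments improve on the logarithm in important cases.

**Theorem 4 (The plane and the ball).** *Let the schedule be concave.*

1. *For every planar convex body, $\mathcal E_n\le C_{\mathcal X}\{(n\eta_n)^{-1}+\bar\eta_n\}$.*
2. *For the unit ball in $\mathbb R^d$, inequality (10) holds with $\Lambda=d^2\mathcal L_n$.*

The proofs are in Appendices A and B.

## 5 Anytime Lower Bounds

Call a boundary point *curved* if $\partial\mathcal X$ is $C^2$ near it and the second fundamental form there is not zero. Call a horizon $n$ *regular* for a schedule if

$$n^{-0.51}\le\eta_n\le n^{-0.49}\qquad\text{and}\qquad\frac1{\eta_n}-\frac1{\eta_{n-\lfloor n^{0.6}\rfloor}}\le n^{0.15}.$$

**Theorem 5 (Terminal excursions).** *There is a universal $c>0$ such that $\mathcal E_n\ge c\Lambda_n\eta_n$ for every schedule and every regular $n\ge n_0(\mathcal X)$, in each of these cases:*

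1. *$d\ge3$, the body has a curved point, and $\Lambda_n=\mathcal L_n$.*
2. *$\mathcal X$ is the product of the unit disc and $[-1,1]$, and $\Lambda_n=\log n$.*
3. *$\mathcal X=[-1,1]^d$ with $d\ge14$, and $\Lambda_n=2^d/d^2$.*

We first derive its consequences.

**Corollary 6 (All schedules).** *In each case of Theorem 5, the schedule $\alpha/\sqrt t$ has $\mathcal E_n\ge c\alpha\Lambda_n/\sqrt n$ for all large $n$. Every schedule has $\mathcal E_n\ge c'r_0\sqrt{\Lambda_n/n}$ on a set of natural density one. Here $r_0$ is the inradius of $\mathcal X$ and $c'>0$ is universal.*

*Proof.* For $\alpha/\sqrt t$, all large horizons are regular.

For a general schedule, let $x_1$ be the center of an inscribed ball and let $e$ be a unit vector. On $f(x)=|\langle e,x-x_1\rangle|$, select zero until the final update, and then select $\min\{1,r_0/\eta_n\}e$. This gives $\mathcal E_n\ge\min\{\eta_n,r_0\}$.

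Next take $f(x)=a|\langle e,x-x_1\rangle-r_0|$ with $a=\min\{1,r_0/(2n\eta_n)\}$. Then $\|x_n-x_1\|\le r_0/2$, so

$$\mathcal E_n\ge\min\{r_0/2,\ r_0^2/(4n\eta_n)\}.$$

If $\eta_n\notin[n^{-0.51},n^{-0.49}]$, these two bounds give $\mathcal E_n=\Omega_{\mathcal X}(n^{-0.49})$, which suffices. If $n$ is regular, take the geometric mean of the last display and Theorem 5.

It remains to count the other horizons in $[N,2N]$. Let $n^*$ be the largest of them and put $T=\lfloor(2N)^{0.6}\rfloor$. Telescoping gives

$$\sum_{n=N}^{n^*}\Big(\frac1{\eta_n}-\frac1{\eta_{n-T}}\Big)\le\frac T{\eta_{n^*}}\le(2N)^{1.11}.$$

Each remaining horizon contributes more than $N^{0.15}$, so there are $O(N^{0.96})$ of them. □

**Theorem 7 (Classification).** *For a semialgebraic convex body $\mathcal X\subset\mathbb R^d$, the following are equivalent:*

1. *Some schedule has $\mathcal E_n=O(n^{-1/2})$.*
2. *The schedule $t^{-1/2}$ has $\mathcal E_n=O(n^{-1/2})$.*
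3. *Either $d\le2$ or $\mathcal X$ is a polytope.*

*Proof.* Section 4 shows that 3 implies 2, and 2 implies 1. By Corollary 6, it suffices to show that a semialgebraic body without curved points is a polytope.

Its boundary is a finite union of connected smooth submanifolds (Bochnak et al., 1998). Those of dimension $d-1$ are open in the boundary, and their union is dense in it. Each has zero second fundamental form, so it lies in a hyperplane, which must support $\mathcal X$. Hence finitely many supporting hyperplanes cover the boundary, and $\mathcal X$ is the intersection of their halfspaces. □

### 5.1 A reusable oscillation

Fix a large regular $n$. Put $\eta=\eta_n$, $\sigma=1/16$, and $u=\sigma^2\eta$. Partition $\{1,\dots,n\}$ into consecutive nonempty intervals $I_0,\dots,I_J$, called stages, with $J\ge1$. Let

$$(a_0,a_1,a_2,\dots)=(0,1,3,2,0,1,3,2,\dots),\qquad Z_t=(-1)^ta_j\quad(t\in I_j).$$

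Any points $\theta_1=x_1,\theta_2,\dots,\theta_n$ determine iterates $x_t=\Pi_{\mathcal X}(\theta_t)$ and vectors $g_t$ satisfying (1). The next lemma gives conditions under which these vectors are subgradients of a single objective.

**Lemma 8 (Realization).** *Let $e$ be a unit vector, and let $\ell_0,\dots,\ell_J$ be affine with $\|\nabla\ell_j\|\le1/2$. Suppose that for every $i$ and every $t\in I_i$,*

$$\langle e,x_t\rangle=\sigma\eta Z_t,\qquad g_t=\nabla\ell_i+\sigma(Z_t-Z_{t+1}+\varepsilon_t)e\ \text{ with }|\varepsilon_t|\le0.01\quad(t<n),\tag{11}$$

$$\ell_i(x_t)\ge-u/8,\qquad\ell_j(x_t)\le u/8\ \text{ for all }j,\qquad\ell_j(x_t)\le-2(j-i)u\ \text{ for }j\ge i+2.\tag{12}$$

*Then $\mathcal E_n\ge Ju/3$.*

*Proof.* For $r\ge0$, define the convex nondecreasing function

$$q_j(r)=\max\{2a_jr-a_j^2,\ (a_j+a_{j+1})r-a_ja_{j+1}\}+0.01|r-a_j|.$$

Set

$$\varphi_j(x)=\ell_j(x)+u\,q_j\Big(\frac{|\langle e,x\rangle|}{\sigma\eta}\Big)+\frac{2ju}3,\qquad f=\max_j\varphi_j.$$

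The slopes of $q_j$ are below $7$, so $f$ is convex and one-Lipschitz.

Let $t\in I_i$. Both lines in $q_i$ are active at $a_i$. Also $Z_t-Z_{t+1}$ equals $(-1)^t2a_i$ or $(-1)^t(a_i+a_{i+1})$. The last term of $q_i$ absorbs $\varepsilon_t$, so $g_t\in\partial\varphi_i(x_t)$.

We check that $\varphi_i$ attains the maximum at $x_t$. We have $q_i(a_i)=a_i^2$ and $q_j(a_i)\le a_i^2+\chi_{ij}+0.03$, where

$$\chi_{ij}=-\min\{(a_i-a_j)^2,\ (a_i-a_j)(a_i-a_{j+1})\}.$$

For the cycle $0,1,3,2$, one has $\chi_{i,i+1}\le-1$, $\chi_{i,i-1}=0$, and $\chi_{ij}\le1$ always. Moreover,

$$\varphi_j(x_t)-\varphi_i(x_t)\le\ell_j(x_t)-\ell_i(x_t)+u\{\tfrac23(j-i)+\chi_{ij}+0.03\}.$$

If $j\le i+1$ and $j\ne i$, the right side is at most $u(\frac14-\frac13+0.03)<0$. If $j\ge i+2$, it is at most $u\{\frac18-\frac43(j-i)+1.03\}<0$.

Hence $g_t\in\partial f(x_t)$ for all $t<n$. Finally, $f(x_n)-f(x_1)\ge u(2J/3-1/4)\ge Ju/3$. □

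All three constructions follow the same plan. Choose waypoints $P_0=x_1,P_1,\dots,P_{J+1}$ and stage lengths $\lambda_j=|I_j|$ with $\sum_{j\ge1}\lambda_j\le n^{0.6}$. Stage $0$ takes the remaining time. Set

$$G_j=\frac{P_j-P_{j+1}}{\eta\lambda_j}.$$

Using the vector $G_j$ throughout $I_j$ would give

$$\bar\theta_t=x_1+\frac{\eta_t}\eta(Q_t-x_1),\tag{13}$$

where $Q_t$ moves at constant speed from $P_j$ toward $P_{j+1}$ during $I_j$. We then correct $\bar\theta_t$ in the direction $e$ to obtain (11).

Call the times from the last element of $I_0$ onward the *window*. On the window, regularity gives

$$0\le\eta_t/\eta-1\le2n^{-0.34},\qquad\gamma_t\le n^{0.15},\qquad(\eta_t-\eta_{t+1})/\eta\le2\eta n^{0.15},\tag{14}$$

where the last two bounds apply for $t<n$.

### 5.2 Proof of Theorem 5, part 1

Put the curved point at the origin. In suitable orthonormal coordinates, the body is locally $\{(v,c):c\le-h(v)\}$ with $v\in\mathbb R^{d-1}$. Here $h$ is convex and $C^2$, with $h(0)=0$, $\nabla h(0)=0$, and $\partial_{11}h(0)=\kappa>0$. Since $d\ge3$, we may oscillate along a second tangent direction $e=e_2$.

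Below, $C$ denotes constants depending only on $h$. We choose $W>0$ small, then $\epsilon>0$ small, then $C_1$ large, all depending only on $h$. Finally we take $n$ large.

**Waypoints.** Put

$$J=\lfloor\mathcal L_n/200\rfloor,\qquad w=W/J,\qquad K=C_1J,\qquad\omega_j=K^{J-j}\sqrt\eta.$$

Then $K^J\le n^{0.01}$, $\omega_1\le n^{-0.235}$, and $\eta=o(\omega_{J+1})$. Define

$$x_1=(\omega_1e_1,-h(\omega_1e_1)),\qquad P_1=x_1+W(\nabla h(\omega_1e_1),1),$$

$$P_j=(\omega_je_1,(J+1-j)w)\quad(2\le j\le J+1),\qquad\lambda_j=\Big\lceil\frac{\omega_j^2}{\epsilon u\eta w}\Big\rceil\quad(1\le j\le J).$$

These lengths tend to infinity and sum to $O(J^2n^{0.53})$. Since $\omega_j^2\ge\eta$ for $j\le J$, all $\|G_j\|$ are at most $1/2$.

During $I_0$ take $\theta_t=\bar\theta_t$. This point lies on the outward normal ray at $x_1$, so $x_t=x_1$.

**Iterates.** For $t\in I_j$ with $j\ge1$, write $\bar\theta_t=(y_t,c_t)$. By (13) and (14), $0\le c_t\le2W$, and there is $\xi_t\in[\omega_{j+1},\omega_j]$ with $\|y_t-\xi_te_1\|\le CW\xi_t$. Put $\xi_t=\omega_1$ on $I_0$.

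The map $R_t(v)=(c_t+h(v))\nabla h(v)$ vanishes at zero and is $CW$-Lipschitz on $\|v\|\le2\omega_1$. Let $\pi$ set the second coordinate to zero. By the contraction principle, the equation

$$v_t=\pi(y_t-R_t(v_t))+\sigma\eta Z_te_2\tag{15}$$

has a solution with $\|v_t\|\le2\xi_t$. It satisfies $\|v_t-\xi_te_1\|\le CW\xi_t$. Therefore

$$\kappa\xi_t^2/4\le h(v_t)\le C\xi_t^2.\tag{16}$$

Abbreviate $R_t=R_t(v_t)$. Set $x_t=(v_t,-h(v_t))$ and $\theta_t=(v_t+R_t,c_t)$. Then $\theta_t-x_t=(c_t+h(v_t))(\nabla h(v_t),1)$ is an outward normal, so $x_t=\Pi_{\mathcal X}(\theta_t)$. By (15),

$$\theta_t=\bar\theta_t+b_te_2,\qquad b_t=\sigma\eta Z_t+\langle e_2,R_t-y_t\rangle.$$

The same formulas hold at the last time of $I_0$, with $v_t=\omega_1e_1$ and $b_t=0$.

**Verification of (11).** For $t\in I_j$, we have $g_t=G_j+(b_t/\eta_t-b_{t+1}/\eta_{t+1})e_2$. The correction vanishes before the window.

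Let $\Delta$ denote a one-step difference in the window. The horizontal part of $Q_t$ moves by $o(\eta)$ per step, and $\omega_1n^{0.15}=o(1)$. Thus (13) and (14) give $\|\Delta y\|=o(\eta)$ and $|\Delta c|\le C\eta n^{0.15}$. Also

$$\|\Delta R\|\le C\omega_1|\Delta c|+CW\|\Delta v\|,\qquad\|\Delta v\|\le\|\Delta y\|+\|\Delta R\|+6\sigma\eta.$$

Hence $\|\Delta R\|\le(CW+o(1))\eta$. Since $\gamma_t\|R_t-y_t\|\le Cn^{0.15}\omega_1=o(1)$, we obtain

$$\Big|\frac{b_t}{\eta_t}-\frac{b_{t+1}}{\eta_{t+1}}-\sigma(Z_t-Z_{t+1})\Big|\le CW+o(1).$$

This proves (11) for small $W$, with $\ell_j(x)=\langle G_j,x\rangle$.

**Verification of (12).** At every iterate, $|\ell_0|\le C\omega_1^2/(\eta n)=o(u)$ and $|\ell_1|\le C\epsilon u$. For $j\ge2$,

$$\ell_j(x_t)=\frac{(\omega_j-\omega_{j+1})\langle e_1,v_t\rangle-wh(v_t)}{\eta\lambda_j}.$$

On $I_j$ its absolute value is at most $C\epsilon u$. For any $t$, put $\tau=w\xi_t/\omega_j$. By (16),

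$$\ell_j(x_t)\le(1-o(1))\,\epsilon u\,(2\tau-\kappa\tau^2/4)\le4\epsilon u/\kappa.$$

A small $\epsilon$ gives the first two conditions in (12). If $t\in I_i$ and $j\ge i+2$, then $\xi_t\ge\omega_{i+1}$, so $\tau\ge C_1WK^{j-i-2}$. A large $C_1$ gives the third condition.

Lemma 8 now yields $\mathcal E_n\ge Ju/3$. □

Parts 2 and 3 are proved in Appendices C and D.

## 6 Discussion

Table 1 collects the rates. In the last column, the upper bound holds at every large horizon and the lower bound holds on a set of density one. For the ball and the cylinder, the upper bounds use $1/\eta_t=\sqrt{(t+t_0)\Lambda_{t+t_0}}$, which is concave for a large constant $t_0$.

Table 1: Worst-case last-iterate rates of dual averaging. The first three rows hide constants depending on the domain. The last hides polynomial factors in $d$.

| Domain | Schedule $t^{-1/2}$ | Best schedule |
|---|---|---|
| Planar body or polytope | $1/\sqrt n$ | $1/\sqrt n$ |
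| Ball, $d\ge3$ | $\mathcal L_n/\sqrt n$ | $\sqrt{\mathcal L_n/n}$ |
| Cylinder in $\mathbb R^3$ | $\log n/\sqrt n$ | $\sqrt{\log n/n}$ |
| Cube, $d\ge14$, large $n$ | $2^d/\sqrt n$ | $2^{d/2}/\sqrt n$ |

**Relation to projected subgradient descent.** Last exits and obtuse vectors were introduced for this problem by Beretta et al. (2026a). Dewasurendra (2026) applied them to suffixes with varying steps. Theorem 2 applies that argument inside each face. Stages of oscillation with geometrically decreasing lengths also come from Beretta et al. (2026a), where each stage uses new dimensions. Lemma 8 reuses one direction, and the boundary supplies the separation in (12).

**Why the ball saves a factor $\log\log n$.** Each stage spends part of the normal component of $\theta_t$. On the ball, a large normal component shortens every tangential step and suppresses the oscillation. The $J$ stages must therefore share a small normal budget, and in our construction this forces scale ratios of order $J$. On the cylinder, steps along the axis are unaffected, so constant ratios suffice.

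**Limits.** The classification leaves open nonpolyhedral bodies in dimension at least three that have no curved point. Such bodies are not semialgebraic. The hard objective and starting point depend on the horizon, and subgradients at kinks are selected adversarially. We treat exact subgradients with equal weights and the Euclidean regularizer. Methods that query averaged points, such as that of Nesterov and Shikhman (2015), are outside this model.

## 7 Conclusion

Fixed dimension does not make the last iterate of dual averaging optimal. Among semialgebraic convex bodies of dimension at least three, polytopes are exactly those on which a nonincreasing schedule attains $n^{-1/2}$. Even on the cube, the constant is exponential in the dimension. The choice between greedy and lazy projection, which does not affect the worst-case order of the averages, changes the rate of the last iterate.

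## A Planar Bodies

We prove Theorem 4, part 1. Taking $z=x_t$ in (3) gives, on the suffix,

$$\langle g_t,x_{t+1}-x_t\rangle\le\gamma_sD\|x_{t+1}-x_t\|,\qquad\|x_{t+1}-x_t\|\le2\eta_s(1+\gamma_sD).\tag{17}$$

**Runs along the boundary.** Suppose $x_a,\dots,x_{a'}$ all lie on $\partial\mathcal X$. Parametrize the boundary by arclength, with period $P$. Radial projection from an interior point is bi-Lipschitz, so every chord subtends an arc at most $C_{\mathcal X}$ times as long. We can therefore lift the run to real parameters $z_t$ with

$$|z_{t+1}-z_t|\le C_{\mathcal X}\|x_{t+1}-x_t\|\le\delta:=2C_{\mathcal X}\eta_s(1+\gamma_sD).$$

We claim that $f(x_{a'})-f(x_a)=O(\delta+\gamma_sDP)$. This is immediate if $\delta>P/2$. Otherwise, orient the boundary so that $z_{a'}\ge z_a$. Let $z^*\in[z_a,z_a+P)$ represent $x_{a'}$.

For each grid point $c_k=z_a+2k\delta<z^*$ with $k\ge0$, some step has $z_t\le c_k<z_{t+1}$. Call its starting point $y_k$. For $k\ge1$, this step and the chord from $y_{k-1}$ to $y_k$ are both forward chords of the arc $[c_k-3\delta,c_k+\delta]$. Their unit directions differ by at most the total turning $\phi_k$ of that arc. By convexity and (17),

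$$f(y_k)-f(y_{k-1})\le\langle g_t,y_k-y_{k-1}\rangle\le3\delta(\gamma_sD+\phi_k).$$

There are at most $P/(2\delta)$ such terms. The arcs have bounded overlap and a convex curve turns by $2\pi$, so $\sum_k\phi_k=O(1)$. The first and last $y_k$ are within $3\delta$ of $x_a$ and $x_{a'}$, respectively. This proves the claim.

Consequently, $F_t$ increases along any boundary run by at most

$$b_0=C_{\mathcal X}'\{\eta_n+(n\eta_n)^{-1}\}.$$

**Interior rungs.** Put $b=b_0+2\rho$, and consider a level $c$ with $m_s\le c<F_n-b_0-\rho$. Start at the last time with $F_t\le c$ and proceed to the first interior iterate. By the preceding bound, it exists and occurs before $n$. Its value lies in $(c-\rho,c+b_0+\rho]$, and it is $b$-low.

Levels spaced $6(b+\rho)$ apart thus give a ladder of interior points. Theorem 2 allows at most four rungs. Hence $H\le25(b+\rho)$, and (9) completes the proof. □

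## B The Ball

We prove Theorem 4, part 2. We may assume that $\eta_s\le1$, since otherwise the bound is trivial. By Corollary 3, we may also assume that $\Gamma=\log(3n)$ exceeds a universal constant.

Center the ball at the origin and put $r_t=\max\{1,\|\theta_t\|\}$. Then

$$B_t(z)=\tfrac{r_t}2\|z-x_t\|^2+\tfrac{r_t-1}2(1-\|z\|^2).$$

Thus (5) holds with $r=r_t$. Also $r_{t+1}\le2r_t$, because $\theta_{t+1}+\eta_{t+1}g_t$ is a convex combination of $\theta_t$ and $x_1$.

Take the ladder from Lemma 1 and discard its at most $d+2$ interior rungs. Let $M$ rungs remain, and put $K=\lceil2(d+2)\Gamma/\log\Gamma\rceil$. It suffices to rule out $M\ge K(d+2)+7$.

**Some rung has large $r_t$.** Fix $l>d+2$ and put $v_i=p_i-p_l$. Among the $d+2$ indices preceding $l$, some $i<j$ have $\langle v_i,v_j\rangle\ge0$. With $q=r_{t_j}/r_{t_l}$, (7) gives

$$3N_j<\tfrac{r_{t_j}}2\|v_i-v_j\|^2-\tfrac{r_{t_l}}2\|v_i\|^2\le(q-1)_+N_i+qN_j.$$

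So either $q\ge2$ or $q>1+N_j/N_i$. In both cases $\log q\ge e^{-y_l}/2$, where $y_l=\log(N_{l-d-2}/N_l)$.

Start at $l=M$ and move from $l$ to $j$ a total of $K$ times. The values $y_l$ encountered sum to at most $(d+2)\Gamma$. By Jensen's inequality, we reach an index $l\ge7$ with

$$\log r_{t_l}\ge\tfrac K2e^{-(d+2)\Gamma/K}\ge\frac{\sqrt\Gamma}{\log\Gamma}\ge2\log\Gamma.$$

**Earlier low times also have large $r_t$.** Let $t\in[t_3,t_4]$ be $\rho$-low. Then $t_1,t,t_l$ form a ladder with $b=\rho$. With $N=2\rho V_t$, (7) gives

$$\tfrac{r_{t_l}}2\|x_t-p_l\|^2\le N,\qquad\tfrac{r_t}2\|p_1-x_t\|^2-\tfrac{r_{t_l}}2\|p_1-p_l\|^2>3N.$$

Since $\|p_1-x_t\|^2\le2\|p_1-p_l\|^2+2\|x_t-p_l\|^2$, these inequalities force $r_t>r_{t_l}/2\ge\Gamma^2/2$.

**The objective cannot climb from $t_3$ to $t_4$.** For $t_3\le t<t_4$, inequality (6) holds with $\rho'=4\rho/\Gamma^2$ in place of $\rho$. Indeed, if $t+1$ is $\rho$-low, then $r_t\ge\Gamma^2/4$ and (5) applies. Otherwise $F_{t+1}-\rho>m_{t+1}$, and (5) with $r=1$ suffices.

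Since $t_4$ is $0$-low, ending the suffix there does not change $m_t$ for $t\le t_4$. Apply Lemma 1 on $[t_3,t_4]$ with $\rho'$. Its ladder has at most $1+\Gamma$ rungs, so

$$5\rho\le F_{t_4}-F_{t_3}\le6\rho'(1+\Gamma).$$

This is false for large $\Gamma$. Hence $H=O(\rho d^2\mathcal L_n)$, and (9) completes the proof. □

## C The Cylinder

We prove Theorem 5, part 2. Let $e$ be the axis direction and let $\nu(\omega)=(\cos\omega,\sin\omega,0)$. Put $J=\lfloor(\log n)/1000\rfloor$, so that $3200^J\le n^{0.01}$. Define

$$\omega_j=40^{J-j}\sqrt\eta,\qquad P_{J+1}=\nu(0),\qquad P_j=P_{j+1}+2^{J-j}\nu(\omega_j)\quad(1\le j\le J),$$

$$x_1=P_1/\|P_1\|,\qquad\lambda_j=\big\lceil8\cdot2^{J-j}\omega_j^2/(u\eta)\big\rceil\quad(1\le j\le J).$$

The lengths sum to $O(n^{0.52})$, and all $\|G_j\|\le1/2$. Set $\theta_t=\bar\theta_t+\sigma\eta Z_te$. Projection acts separately on the disc and the axis, so (14) gives (11).

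Since $\|P_{j+1}\|\le2^{J-j}$, backward induction shows that the polar angle of $P_j$ lies in $[\omega_j/2,\omega_j]$ for $1\le j\le J$. Every $\bar\theta_t$ has norm at least one. By (14), its angle differs from that of $Q_t$ by $o(\omega_J)$.

Take $\ell_0(x)=\langle G_0,x-x_1\rangle$. At every iterate, $|\ell_0|=O(2^J\omega_1^2/(\eta n))=o(u)$. For $j\ge1$, take

$$\ell_j(x)=\langle G_j,x-\nu(\omega_j)\rangle.$$

At an iterate with polar angle $\omega$, this equals

$$-(1-o(1))\frac u{8\omega_j^2}\{1-\cos(\omega-\omega_j)\}\le0.$$

On $I_j$, we have $|\omega-\omega_j|\le(1+o(1))\omega_j$, so $\ell_j\ge-u/8$. On $I_i$ with $i\le j-2$, we have $\omega-\omega_j\ge0.45\cdot40^{j-i-1}\omega_j$. Thus $\ell_j\le-10u\cdot1600^{j-i-2}\le-2(j-i)u$. Lemma 8 gives $\mathcal E_n\ge Ju/3$. □

## D The Cube

We need a long sequence of faces that never returns to a face containing an old iterate. This is an asymmetric relative of a snake-in-the-box code.

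**Lemma 9 (A counter).** *For an integer $b\ge2$, let $U$ have $b+2\lceil\log_2b\rceil+9$ elements. There are $J\ge2^b$ and subsets $A_0=A_1=U,A_2,\dots,A_{J+1}$ such that*

$$A_i\cap A_{i+1}\not\subseteq A_j\cup A_{j+1}\qquad\text{whenever }0\le i\le j-2\text{ and }j\le J.$$

*Proof.* Split $U$ into a counter of size $b$, a pointer of size $2\lceil\log_2b\rceil$, and a clock $\mathbb Z_9$. Let $[v]$ be the set of positions of ones in the binary expansion of $v$, and let $r(v)=\min[v]$. Choose pairwise incomparable pointer sets $C_0,\dots,C_{b-1}$, using binary codes followed by their complements.

For $v=2^b-1,\dots,2$, round $v$ lists the four sets

$$[v]\cup C_{r(v)},\quad[v]\cup[v-1]\cup C_{r(v)},\quad[v-1]\cup C_{r(v)},\quad[v-1]\cup C_{r(v)}\cup C_{r(v-1)}.$$

End the list with $[1]\cup C_0$. Number the sets $A_2,\dots,A_{J+1}$, and add the clock elements $j$ and $j+1$ to $A_j$.

The case $i=0$ holds because $A_j\cup A_{j+1}$ has only three clock elements. If $2\le j-i\le7$, the clock element $i+1$ proves the claim.

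Otherwise, let $A_j$ belong to round $v$ and put $r=r(v)$. Since $j-i\ge8$, the intersection contains $[v']\cup C_{r'}$ for some $v'>v$ and some $r'\in\{r(v'),r(v'+1)\}$. The counter part of the union is $[v-1]$ or $[v+2^r-1]$. In the second case its pointer part is $C_r$.

Containment of the counter parts is possible only in the second case, with $v<v'<v+2^r$. But then neither $r(v')$ nor $r(v'+1)$ equals $r$, so $C_{r'}\not\subseteq C_r$. □

*Proof of Theorem 5, part 3.* Choose the largest $b$ with $|U|\le d-1$. Then $J=\Omega(2^d/d^2)$. Identify $U$ with a set of coordinates, and let $e$ be another coordinate direction. All coordinates outside $U$ are zero at the waypoints.

Shift each coordinate in $U$ so that it ranges over $[0,2]$. Put

$$\delta=\eta^{0.9},\qquad K=100dJ,\qquad\zeta_j=\delta K^{J+1-j},\qquad\lambda_j=\lceil16d\delta\zeta_{j+1}/(u\eta)\rceil\quad(j\ge1).$$

With $A_{J+2}=A_{J+1}$, define coordinate $k\in U$ of $P_j$ to be

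$$\delta\ \text{ if }k\in A_j,\qquad0\ \text{ if }k\in A_{j+1}\setminus A_j,\qquad-\zeta_j\ \text{ otherwise}.$$

Then $G_0=0$. For $j\ge1$, we have $\lambda_j=O_d(\eta^{-0.2})$ and $\|G_j\|=O_d(\eta^{0.1})$. Take $\ell_j(x)=\langle G_j,x\rangle$ and $\theta_t=\bar\theta_t+\sigma\eta Z_te$. Projection acts coordinatewise, so (11) holds.

By (13) and $\eta_t\ge\eta$, every coordinate of $x_t$ in $U$ lies in $[0,\delta]$. During $I_i$, it equals $\delta$ on $A_i\cap A_{i+1}$ and equals zero outside $A_i\cup A_{i+1}$.

For $j\ge1$, coordinates in $A_j\triangle A_{j+1}$ contribute at most $2d\delta\zeta_{j+1}/(\eta\lambda_j)\le u/8$ to $\ell_j(x_t)$ in absolute value. Coordinates in $A_j\cap A_{j+1}$ contribute nothing. Every remaining coordinate in $U$ has coefficient at most $-(K-1)u/(32d\delta)$ and vanishes during $I_j$. This proves the first two conditions in (12).

If $j\ge i+2$, Lemma 9 supplies one of these remaining coordinates that equals $\delta$ throughout $I_i$. Hence $\ell_j(x_t)\le u/8-3Ju\le-2(j-i)u$. Lemma 8 gives $\mathcal E_n\ge Ju/3$. □

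## E Scope and Literature Audit

The closest results differ from ours as follows.

- Beretta et al. (2026a) and Dewasurendra (2026) treat greedy projection. Their conversion bounds are linear in $d$ on every domain. Theorem 5 shows that no bound depending only on $d$ holds for dual averaging when $d\ge3$.
- Kornowski and Shamir (2026) prove the optimal anytime rate $\sqrt{\log n/n}$ for greedy projection, with dimension growing with $n$. Corollary 6 follows their strategy of balancing bounds for large and small steps. Our cylinder has dimension three.
- Beretta et al. (2026b) obtain the factor $\log n/\log\log n$ in fixed dimension for greedy projection with constant steps and bounded noise. Our examples have no noise.
- Logarithmic last-iterate upper bounds are known for projected descent and mirror descent (Shamir and Zhang, 2013; Liu and Zhou, 2024). We claim no novelty for the order $\log n$ in Corollary 3.

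To our knowledge, the classification in Theorem 7 and the fixed-domain rates in Table 1 are new.
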